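# Memory versus Global Knowledge in the Decomposition of Steady-State Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state Kalman estimate of an $n$-dimensional Linear Time-Invariant (LTI) Gaussian plant is a weighted sum of the states of local filters of order $n$, one per sensor. These filters, however, are designed from the models of all sensors. This paper determines the cost of lacking that knowledge. We fix a plant that is controllable from its process noise, and consider all uniformly observable networks of at most $m$ scalar sensors with bounded gains and independent unit noises. The sensors run a common filter chosen before the network is known, and only the fusion weights are adapted. For fixed $\varepsilon\in(0,1)$, the least order that keeps the error covariance within $1+\varepsilon$ times the Kalman covariance is $\Theta(1)$, $\Theta(\log^2 m)$ or $\Theta(\sqrt m)$, according to whether the corank $\nu$ of the process noise covariance is $0$, $1$ or at least $2$. If $b$ bits about the network are broadcast in advance, the last two orders become $2^{-b}\log^2m$ and $2^{-b/\lfloor\nu/2\rfloor}\sqrt m$, up to constant factors and additive polylogarithmic terms. The last lower bound also holds for sensor-dependent, time-varying linear summaries, and for nonlinear summaries measured in bits.

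## I. Introduction

A sensor network is easier to operate when each node can process its data alone and fusion can take place at any time. For linear Gaussian models this is possible with no loss of accuracy, as has been known since [2], [3]. Later forms of the result include the distributed Kalman filter of Govaers and Koch [4] and the decoupled filters of Marelli *et al.* [5].

In steady state, Yan *et al.* [1], building on [6], show that all sensors may run the same filter of order $n$. Distributed estimation then becomes the synchronization of identical linear systems; see also [7]. The poles of this filter are those of the centralized Kalman filter, so they depend on every sensor. For this reason, the experiment in [1] starts with a broadcast of all sensor models. If a different set of sensors takes part in the fusion, the stored states have in general been computed with the wrong poles.

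The need for global knowledge is a recognized obstacle in track fusion. Reinhardt *et al.* [8] run the filters under a hypothesis on the network and correct the resulting bias, which is optimal when the hypothesis is right. Marelli *et al.* [5] bound the effect of small errors in the global information matrix. Accumulated state densities [9] are exact without global knowledge, but they represent the whole trajectory between fusions. These works do not determine how much a sensor must remember when it does not know the others.

The closest quantitative results come from learning theory. Following [10], Rashidinejad *et al.* [11] approximate the Kalman filter of an *unknown plant* over a given horizon by a fixed filter bank. They show that polylogarithmically many filters suffice if the closed loop is diagonalizable with real poles, and that linearly many are needed in general. In our problem the plant is known, the horizon is infinite, and the error is measured against a Kalman covariance that may be very small. One has to find out which poles the *sensors alone* can create, and how accurately each must be represented.

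This paper makes the following contributions, for plants controllable from their process noise and uniformly observable networks with independent noises.

1) For every such plant, we determine up to constants the least order of a common local filter that is near-optimal for all networks of at most $m$ sensors. Its growth in $m$ depends only on the corank of the process noise covariance. (Theorem 1 and Corollary 1)

2) We determine how this order decreases with the length of an initial broadcast, up to constants and an additive polylogarithmic term. The filters are explicit. (Theorems 1 and 2)

3) For corank at least two, we show that neither sensor-dependent, time-varying linear summaries nor nonlinear finite-bit summaries can improve the order. (Theorem 3)

4) The filters fit the synchronization framework of [1], with messages of size $n$ and under the graph condition used there. (Corollary 2)

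*Notations:* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm or the $\ell^2$ norm. A sequence $(f(t))_{t\ge0}$ is identified with $\sum_tf(t)z^t$. A *constant* is a positive number depending only on the data $(A,Q,\gamma,\varepsilon)$ of Section II. We write $a\lesssim a'$ if $a$ is at most a constant times $a'$.

Section II states the problem and the main theorem. Section III constructs the local filters, and Section IV proves the lower bounds. Section V gives the implementation over a graph, Section VI presents examples, and Section VII concludes.

## II. Problem Formulation

Consider the plant and the scalar sensors

$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\qquad k\ge0. \tag{1}$$

Here $x(k)\in\mathbb R^n$, and $x(0)\sim\mathcal N(0,\Sigma)$, $w(k)\sim\mathcal N(0,Q)$ and $v_i(k)\sim\mathcal N(0,1)$ are all independent. We assume that $(A,Q^{1/2})$ is controllable, while $A$ may be unstable or singular. Put

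$$\nu\triangleq n-\operatorname{rank}Q,\qquad p\triangleq\lfloor\nu/2\rfloor .$$

A *network* is the matrix $C$ with rows $C_i$. Fix $\gamma\in(0,1]$. The class $\mathcal C_m$ consists of the networks with at most $m$ rows, each of norm at most one, in which some submatrix $\bar C$ of at most $n$ rows satisfies

$$\mathcal O\triangleq\sum_{t=0}^{n-1}(A^T)^t\bar C^T\bar CA^t\succeq\gamma I .$$

This is a uniform version of collective observability, and every observable network satisfies it for some $\gamma$. The rows forming $\bar C$ are not known in advance.

### A. Preliminaries: the Kalman filter

The following facts are standard [12]. The conditional covariance of $x(k)$ given $y(0),\dots,y(k)$ converges to a matrix $P$. With $K=PC^T$, the matrix $F=A-KCA$ is Schur stable, and

$$P=(I-KC)(APA^T+Q)(I-KC)^T+KK^T. \tag{2}$$

The steady-state filter $\hat x(k)=F\hat x(k-1)+Ky(k)$, with $\hat x(-1)=0$, has asymptotic error covariance $P$. We call the eigenvalues of $F$ the *poles* of the network.

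### B. Decomposition with limited knowledge

A *local filter* of order $d\ge1$ is a pair $(\Lambda,\ell)$, where $\Lambda\in\mathbb R^{d\times d}$ is Schur stable and $\ell\in\mathbb R^d$. Every sensor runs it from the zero state, and the results are fused by constant weights:

$$\xi_i(k)=\Lambda\xi_i(k-1)+\ell y_i(k),\qquad \breve x(k)=\sum_iW_i\xi_i(k). \tag{3}$$

Fix $\varepsilon\in(0,1)$. The filter *serves* a network if some weights, which may depend on the network, give

$$\limsup_{k\to\infty}\mathbb E\,|\theta^T(x(k)-\breve x(k))|^2\le(1+\varepsilon)\,\theta^TP\theta\qquad\text{for all }\theta\in\mathbb R^n. \tag{4}$$

Before the measurements start, $b$ bits about the network may be broadcast to select a filter. Accordingly, let $d(m,b)$ be the least $d$ for which there are $2^b$ local filters of order at most $d$ such that every network in $\mathcal C_m$ is served by one of them. With complete knowledge of the network, order $n$ suffices [1].

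**Theorem 1.** *Under the above assumptions, there are constants $c_1,c_2,m_0$ such that the following hold for all integers $m\ge m_0$ and $b\ge0$.*

1) *If $\nu=0$, then $d(m,b)\le c_2$.*

2) *If $\nu=1$, then*
$$c_12^{-b}\ln^2m\le d(m,b)\le c_2\big(2^{-b}\ln^2m+\ln m\big).$$

3) *If $\nu\ge2$, then*
$$c_12^{-b/p}\sqrt m\le d(m,b)\le c_2\big(2^{-b/p}\sqrt m+\ln^2m\big).$$

Theorem 1 is the combination of Theorems 2–4 below. It has the following immediate consequence.

**Corollary 1.** *Without a broadcast, the least order is $\Theta(1)$ if $\nu=0$, $\Theta(\ln^2m)$ if $\nu=1$, and $\Theta(\sqrt m)$ if $\nu\ge2$. In the last case, the shortest broadcast that reduces the order to $\ln^3m$ has $\frac p2\log_2m+O(\ln\ln m)$ bits.*

**Remark 1.** When $b=0$, the same local states serve every subnetwork that belongs to $\mathcal C_m$. The participating sensors can therefore be chosen after the data have been processed.

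## III. Near-Lossless Decomposition of Kalman Filter

This section proves the upper bounds. Throughout, the network belongs to $\mathcal C_m$. The lemmas are proved in the appendices.

### A. A dual description of linear estimators

We use the classical duality between estimation and control. Given $\theta$ and an impulse response $u$, define

$$\zeta(0)=\theta-C^Tu(0),\qquad\zeta(t)=A^T\zeta(t-1)-C^Tu(t). \tag{5}$$

Equivalently, $(I-zA^T)\zeta+C^Tu=\theta$. Repeated substitution of (1) gives

$$\theta^Tx(k)-\sum_{t=0}^ku(t)^Ty(k-t)=\zeta(k)^Tx(0)+\sum_{t=0}^{k-1}\zeta(t)^Tw(k-1-t)-\sum_{t=0}^ku(t)^Tv(k-t). \tag{6}$$

A square-summable solution $g=(\zeta,u)$ of (5) is called a *trajectory with target $\theta$*. By (6), the associated estimator has asymptotic error variance

$$\mathcal E(g)\triangleq\sum_t\big(\zeta(t)^TQ\zeta(t)+|u(t)|^2\big).$$

Let $T\triangleq F^T$. The Kalman filter corresponds to the trajectory $G\theta$, where

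$$G(z)=G_0(I-zT)^{-1},\qquad G_0=\begin{bmatrix}(I-KC)^T\\K^T\end{bmatrix}.$$

It minimizes $\mathcal E$ among the trajectories with target $\theta$, so it is $\mathcal E$-orthogonal to those with target $0$. Hence every $g$ with target $\theta$ satisfies

$$\mathcal E(g)=\theta^TP\theta+\mathcal E(g-G\theta). \tag{7}$$

In particular, the minimizer is unique. Complex trajectories are handled by adding the costs of their real and imaginary parts.

**Lemma 1.** *The following statements hold.*

1) *Every trajectory satisfies $\|\zeta\|^2\lesssim m\,\mathcal E(g)$. Moreover, $\sum_t|T^t\theta|^2\lesssim m\,\theta^TP\theta$.*

2) *There is a polynomial matrix $D(z)$ of degree less than $n$ such that $D\theta$ is a trajectory with target $\theta$ and $\mathcal E(D\theta)\lesssim|\theta|^2$. In particular, $\|P\|\lesssim1$.*

3) *For every $f\in\ell^2(\mathbb R^n)$, we have $\mathcal E((D-G)f)\lesssim\|f\|^2$.*

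### B. Location of the poles

Adding sensors can make the Kalman filter slower. The next lemma limits this effect.

**Lemma 2.** *Every pole $\lambda$ satisfies $1-|\lambda|\gtrsim m^{-1/2}$. Moreover, there is a constant $r_0<1$ such that at most $\nu$ poles, counted with multiplicity, have modulus greater than $r_0$.*

We call these poles *slow*. Since $F$ is real, a slow pole must be real when $\nu=1$. In general, at most $p$ slow poles lie in the open upper half plane. This is the origin of the three cases in Theorem 1.

### C. Design of the local filters

We build the filters from all-pass factors, as is usual for rational orthogonal bases [13]. For $|\alpha|<1$, let $B_\alpha(z)=(z-\alpha)/(1-\bar\alpha z)$. Consider a Blaschke product $B=\prod_{j=1}^NB_{\alpha_j}$ whose zeros are symmetric about the real axis. Put

$$q(z)=\prod_{j=1}^N(1-\bar\alpha_jz),\qquad V_j=\{a/q:\ a\text{ is a real polynomial of degree less than }j\}.$$

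The *filter of $B$* passes $y_i$ through $1/q$ and stores the last $N+n$ outputs. It is a controllable local filter of order $N+n$. The linear combinations of its states have exactly the impulse responses in $V_{N+n}$.

Let $\mathcal U_\lambda=\{z:|z-\lambda|\le(1-|\lambda|)/2\}$, and let $\mathcal U$ be the union of these discs over the poles.

**Lemma 3.** *There is a constant $c_*$ such that the filter of $B$ serves the network whenever*

$$\sqrt m\,(1-|z|)\,|B(z)|\le c_*\qquad\text{for all }z\in\mathcal U. \tag{8}$$

*If $Q\succ0$ and $B=z^N$, it suffices instead that $|z|^{N-1}\le c_*$ on $\mathcal U$.*

The factor $1-|z|$ in (8) says that slow poles need less accuracy than fast ones. It is what allows the leading terms in Theorem 1 to match.

**Theorem 2.** *The upper bounds of Theorem 1 hold.*

*Proof.* The discs of the poles that are not slow lie in $|z|\le(1+r_0)/2$. If $\nu=0$, there are no slow poles, so Lemma 3 applies to $B=z^N$ with constant $N$.

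Now let $\nu\ge1$. Say that a Blaschke product *covers* $\lambda$ if the inequality in (8) holds on $\mathcal U_\lambda$. Extra factors preserve this property. We may therefore cover the poles separately and multiply the results. Adjoining the conjugate zeros then makes the product real and covers the conjugate poles, at the price of doubling the degree. A factor $z^N$ with $N\lesssim\ln m$ covers all poles that are not slow.

For $0<\rho\le1$, define the *box of width $\rho$ at angle $\omega$* by

$$1-|\lambda|\le\rho,\qquad|\arg\lambda-\omega|\le\rho .$$

Its *inner half* is the part where $1-|\lambda|\ge\rho/2$. Take $\alpha=(1-\rho)e^{\mathrm i\omega}$. If $\lambda$ is in the box and $z\in\mathcal U_\lambda$, then $|1-\bar\alpha z|\le1-|\alpha|^2+|z-\alpha|\le5\rho$. Therefore

$$|B_\alpha(z)|=\Big(1-\frac{(1-|\alpha|^2)(1-|z|^2)}{|1-\bar\alpha z|^2}\Big)^{1/2}\le\exp\Big(-\frac{1-|z|}{50\rho}\Big).$$

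This has two consequences.

- Since $(1-|z|)|B_\alpha(z)|^N\le50\rho/N$, degree $O(1+\rho\sqrt m)$ covers the box.
- For $\lambda$ in the inner half, $|B_\alpha(z)|\le e^{-1/200}$. Hence degree $O(\ln m)$ covers the inner half.

Suppose that $\nu=1$. By Lemma 2, there is at most one slow pole. It lies in one of $O(\ln m)$ inner halves, with $\omega\in\{0,\pi\}$ and $\rho=1,\frac12,\frac14,\dots$. Divide these as evenly as possible into $2^b$ groups, and broadcast the relevant group. The degree is $O\big((1+2^{-b}\ln m)\ln m\big)$.

Suppose that $\nu\ge2$. For $\rho=2^{-j}\ge m^{-1/2}/2$, the sector $|\arg\lambda-\omega|\le\rho$ lies in the union of one box of width $\rho$ and the inner halves of the boxes of widths $2\rho,4\rho,\dots,1$. It is thus covered with degree $O(\rho\sqrt m+\ln^2m)$. Two sectors with $\rho$ of order $m^{-1/2}$ cover all real poles.

For the remaining poles, divide $[0,\pi]$ into $L=\lfloor2^{b/p}\rfloor$ equal arcs. Broadcast $p$ arcs containing the arguments of the slow poles in the upper half plane. There are $L^p\le2^b$ choices. Each arc needs a bounded number of sectors with $\rho$ of order $\max(1/L,m^{-1/2})$. The total degree is $O(\sqrt m/L+\ln^2m)$. ∎

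**Remark 2.** The choice $B=z^N$ with $N=\lceil\sqrt m/c_*\rceil$ always satisfies (8). Thus, for $\nu\ge2$ and $b=0$, a buffer of raw measurements has optimal order up to a constant factor.

## IV. Fundamental Limits of Local Processing

### A. Placing poles by the choice of sensors

The poles of a high-precision Kalman filter approach the transmission zeros of the system or their mirror images [14]. The next lemma turns this effect into an exact construction for every plant. It also ensures that a bounded number of fixed sensors account for a fixed share of the Kalman error variance.

For $\nu\ge2$, fix disjoint closed intervals $I_1,\dots,I_p\subset(0,\pi)$ of positive length.

**Lemma 4.** *Let $\nu\ge1$. There are a constant integer $s$ and a constant $c_3$ with the following property. Let $\frac12\le r\le1-c_3/\sqrt m$. If $\nu=1$, put $\lambda_1=r$. If $\nu\ge2$, put $\lambda_l=re^{\mathrm i\omega_l}$ for arbitrary $\omega_l\in I_l$, $l=1,\dots,p$.*

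*Then there is a network in $\mathcal C_m$ whose first $ns$ sensors measure each coordinate of $x$ exactly $s$ times, and for each $l$ there are nonzero $\theta_l,\phi_l\in\mathbb C^n$ such that*

$$\theta_l^T\hat x(k)=\sum_i(C_i\phi_l)\sum_{t=0}^k\lambda_l^ty_i(k-t),\qquad \sqrt\varepsilon\;\theta_l^*P\theta_l\le\frac{s|\phi_l|^2}{1-r^2}. \tag{9}$$

We call the first $ns$ sensors the *probes*. They are the same in all these networks, so their own models reveal nothing about the $\lambda_l$.

### B. A lower bound for general summaries

Consider the following wider class of schemes. After a $b$-bit broadcast $\sigma$, sensor $i$ reports at time $k$ a summary $M_i$ of $y_i(0),\dots,y_i(k)$. The summary has *size $d$* if it is either a linear function with values in $\mathbb R^d$, or a measurable function with at most $2^d$ values. The function may depend on $i,k,m,\sigma$ and $C_i$, but on nothing else about the network. The fusion rule knows the network and may be nonlinear and time-varying.

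**Theorem 3.** *Suppose that a scheme with summaries of size $d$ achieves (4) for every network in $\mathcal C_m$, where $m$ exceeds a suitable constant. Then $d\gtrsim2^{-b/p}\sqrt m$ if $\nu\ge2$, and $d\gtrsim2^{-b}\ln m$ if $\nu=1$.*

*Proof.* Both $\breve x(k)$ and $\hat x(k)$ are functions of $y(0),\dots,y(k)$. By the orthogonality principle, the difference between $\hat x(k)$ and the conditional mean tends to zero in mean square. The same principle and (4) then give

$$\limsup_k\mathbb E|\theta^T(\breve x(k)-\hat x(k))|^2\le\varepsilon\,\theta^*P\theta,\qquad\theta\in\mathbb C^n. \tag{10}$$

Fix $k$ and $\sigma$. Let $\mathbf x=(x(0),\dots,x(k))$. For a probe $i$, let

$$\mathbf v_i=(v_i(k-t))_{t=0}^k,\qquad Z_i=\operatorname{cov}\big(\mathbb E[\mathbf v_i\mid\mathbf x,M_i]\big).$$

We claim that $\operatorname{tr}Z_i\le2d$. For a linear summary, $Z_i$ is an orthogonal projection of rank at most $d$. For a finite-valued summary, we use an argument familiar from communication-constrained statistics [15]. Condition on $\mathbf x$. If $\mathbf v_i$ has mean $\mu$ given an event $E$, Jensen's inequality yields

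$$e^{|\mu|^2}\le\mathbb E[e^{\mu^T\mathbf v_i}\mid E]\le e^{|\mu|^2/2}/\Pr(E).$$

Thus $|\mu|^2\le2\ln(1/\Pr(E))$. Averaging over the at most $2^d$ values of $M_i$ proves the claim.

Let $Z$ be the sum of the $Z_i$ over the probes, and define

$$\chi_\lambda=(\lambda^t)_{t=0}^k,\qquad\Psi_{k,\sigma}(\lambda)=(1-|\lambda|^2)\,\chi_\lambda^*Z\chi_\lambda .$$

Given $\sigma$, this function is the same for all networks of Lemma 4.

Take one such network, with its broadcast $\sigma$. Condition on $\mathbf x$, on the summaries of the probes, and on the noises of all other sensors. This determines $\breve x(k)$, while the vectors $\mathbf v_i$ of the probes remain independent. The expected conditional variance of $\theta_l^T\hat x(k)$ is therefore a lower bound, and (9) gives

$$\begin{aligned}\mathbb E|\theta_l^T(\breve x(k)-\hat x(k))|^2&\ge\sum_{i\le ns}|C_i\phi_l|^2\,\chi_{\lambda_l}^*(I-Z_i)\chi_{\lambda_l}\\&\ge\frac{s|\phi_l|^2}{1-r^2}\big(1-r^{2k+2}-\Psi_{k,\sigma}(\lambda_l)\big).\end{aligned}$$

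By (9) and (10), every $\lambda_l$ belongs to

$$\Omega_\sigma\triangleq\{\lambda:\ \liminf_k\Psi_{k,\sigma}(\lambda)\ge1-\sqrt\varepsilon\}.$$

Let $\nu\ge2$ and take $r=1-c_3/\sqrt m$. Orthogonality of the exponentials gives

$$\int_0^{2\pi}\Psi_{k,\sigma}(re^{\mathrm i\omega})\,d\omega\le2\pi(1-r^2)\operatorname{tr}Z\lesssim d/\sqrt m .$$

By Fatou's lemma and Markov's inequality, the set $\{\omega:re^{\mathrm i\omega}\in\Omega_\sigma\}$ has measure $O(d/\sqrt m)$. The $p$-th Cartesian powers of these $2^b$ sets cover $I_1\times\dots\times I_p$. Hence $2^b(d/\sqrt m)^p\gtrsim1$.

Let $\nu=1$. The Hilbert matrix $[1/(t+t'+1)]$ has norm at most $\pi$, so

$$\int_0^1\Psi_{k,\sigma}(\lambda)\frac{d\lambda}{1-\lambda^2}\le\pi\operatorname{tr}Z\lesssim d .$$

Each set $\Omega_\sigma\cap[0,1)$ thus has mass $O(d)$ under $d\lambda/(1-\lambda^2)$. These sets cover $[\frac12,1-c_3/\sqrt m]$, whose mass is of order $\ln m$. Hence $2^bd\gtrsim\ln m$. ∎

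### C. The sharp bound when $\nu=1$

For a common filter (3), the real poles must be reproduced with polynomially small error. This costs a second logarithm.

**Theorem 4.** *If $\nu=1$ and $m$ exceeds a suitable constant, then $d(m,b)\gtrsim2^{-b}\ln^2m$.*

*Proof.* See Appendix E. ∎

**Remark 3.** The lower bounds of Theorem 1 do not require $Q$ to be exactly singular. By Lemma 1, replacing $Q$ with $Q+\delta I$ multiplies every cost $\mathcal E(g)$ by a factor between $1$ and $1+O(m\delta)$. A filter that serves the perturbed plant with tolerance $\varepsilon$ therefore serves the original one with tolerance $(1+\varepsilon)/2$, provided that $m\delta$ is below a constant. The lower bounds persist in this range of $m$.

## V. Local Implementation by Synchronization

The weighted sum in (3) can be computed over a graph by the method of [1]. Let the network have $m$ sensors, connected by an undirected graph with weights $a_{ij}$ and Laplacian eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_m$. Let $A^u$ be the part of $A$ with eigenvalues on or outside the unit circle. Assume that

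$$|\det A^u|<\frac{1+\mu_2/\mu_m}{1-\mu_2/\mu_m}. \tag{11}$$

Let $(\Lambda,\ell)$ be the filter that Theorem 2 assigns to the network. By pole placement, choose $\beta$ so that $S=\Lambda+\ell\beta^T$ satisfies $\det(I-zS)=\det(I-zA^u)$. Since $(S,\ell)$ is controllable and (11) holds, some row vector $\Gamma$ makes $S-\mu_j\ell\Gamma$ Schur stable for all $j\ge2$; see [16] and [1, Lemma 6].

Sensor $i$ keeps a matrix $H_i\in\mathbb R^{d\times n}$, initially zero, and sends the $n$ numbers $\Delta_i=\Gamma H_i$. Its update is

$$\begin{aligned}\tilde y_i(k)&=y_i(k)-\beta^T\xi_i(k-1),\\H_i(k)&=SH_i(k-1)+\ell\Big[\tilde y_i(k)C_i+\sum_ja_{ij}\big(\Delta_j(k-1)-\Delta_i(k-1)\big)\Big].\end{aligned}$$

For $b=0$, this recursion uses no measurement model other than $C_i$.

**Corollary 2.** *Under (11), there is a linear map $\mathcal W$, determined by the plant, the filter and $J=C^TC$, such that the estimates $\breve x_i=m\mathcal W(H_i)$ have bounded error covariances and their average satisfies (4).*

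*Proof.* Project each $u(t)$ onto the range of $C$. This leaves $\zeta$ unchanged, does not increase $\mathcal E$, and keeps the responses in $V_{N+n}$. Hence (4) is attained by a linear function $\mathcal W(\Xi)$ of $\Xi=\sum_i\xi_iC_i$. The joint law of $x$ and $\Xi$ depends on the network only through $J$, so $\mathcal W$ can be chosen from $J$.

Summing the updates gives $\sum_iH_i=\Xi$, which proves the claim on the average. The transfer function from $y_i$ to $\tilde y_i$ is $\det(I-zA^u)/\det(I-z\Lambda)$. By the Cayley–Hamilton theorem, $\tilde y_i$ has bounded variance. In a Laplacian eigenbasis, the deviations $H_i-\Xi/m$ have the stable dynamics $S-\mu_j\ell\Gamma$ and are driven by the $\tilde y_i$. Their covariances are therefore bounded. ∎

## VI. Examples

### A. Tracking models

For a target on a line with white acceleration held constant over each sampling period,

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad Q=\begin{bmatrix}1/4&1/2\\1/2&1\end{bmatrix}.$$

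Here $\nu=1$, so the least order without a broadcast is $\Theta(\ln^2m)$. The same model in the plane has $\nu=2$ and requires $\Theta(\sqrt m)$. If the acceleration is continuous white noise instead, the entry $1/4$ becomes $1/3$. Then $Q\succ0$, and a bounded order suffices.

### B. A slow pole created by the sensors

Let $a(k)\sim\mathcal N(0,I_2)$ be i.i.d. and let $x(k)=(a(k),a(k-1))$, so that $\nu=2$. One pair of sensors measures $a(k)$. Another $M$ pairs measure $(a(k)-R_\omega a(k-1))/\sqrt2$, where $R_\omega$ is the rotation by $\omega$.

In a rotating frame the two coordinates decouple. The posterior precision $\tau$ of each satisfies $\tau=2+r\tau$, where $r=M/(M+2\tau)$. The nonzero poles are $re^{\pm\mathrm i\omega}$, with $M(1-r)^2=4r$.

The error variance is asymptotic to $1/\sqrt M$, whereas without the first pair it would be asymptotic to $\sqrt{2/M}$. Two sensors thus matter however large the network is. They contribute a Fourier coefficient of roughly their last $\sqrt M$ samples, at a frequency known only to the other sensors.

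## VII. Conclusion

For a fixed plant controllable from its process noise, we have determined how the memory of a near-optimal decomposition depends on the number of sensors and on the advance knowledge available to them. The growth rate is set by the corank of the process noise covariance, which bounds the number of slow Kalman poles that the sensors can create.

The results assume independent sensor noises and uniform observability, and the constants depend on the plant, $\gamma$ and $\varepsilon$. The lower bounds use freely chosen measurement directions, so restricted families of sensors may need less memory. For $\nu=1$, we have not determined whether sensor-dependent filters can improve $\ln^2m$ to $\ln m$.

## Appendix A: Proof of Lemma 1

1) Controllability gives $|\zeta(t)|^2\lesssim\sum_{j<n}|Q^{1/2}(A^T)^j\zeta(t)|^2$. By (5),

$$(A^T)^j\zeta(t)=\zeta(t+j)+\sum_{l=1}^j(A^T)^{j-l}C^Tu(t+l).$$

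Summing over $t$ and using $\|C\|^2\le m$, we obtain $\|\zeta\|^2+\|C^Tu\|^2\lesssim m\mathcal E(g)$. For $g=G\theta$ we have $T^t\theta=\zeta(t)+C^Tu(t)$, which gives the second claim.

2) On the sensors of $\bar C$, put

$$u(t)=\bar CA^{n-1-t}\mathcal O^{-1}(A^T)^{n-1}\theta,\qquad0\le t<n.$$

Set all other entries of $u$ to zero. Then $\zeta(t)=0$ for $t\ge n-1$. Since $\|\bar C\|^2\le n$ and $\mathcal O\succeq\gamma I$, all $u(t)$ and $\zeta(t)$ are $O(|\theta|)$.

3) Write $(D-G)f=\sum_tg_t$, where $g_t=z^t(D-G)f(t)$. Each $g_t$ has target $0$, and $\mathcal E(g_t)\lesssim|f(t)|^2$ by (7) and part 2.

Let $t'\ge t+n$. The trajectory $g_{t'}$ vanishes before time $t'$. From that time on, $g_t$ is a shifted Kalman trajectory, because its $D$-part has ended. Hence $g_t$ and $g_{t'}$ are $\mathcal E$-orthogonal. Grouping the indices modulo $n$ gives $\mathcal E(\sum_tg_t)\le n\sum_t\mathcal E(g_t)$. ∎

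## Appendix B: Proof of Lemma 2

Let $T\theta=\lambda\theta$ with $|\theta|=1$, and put $r=|\lambda|$. Part 1 of Lemma 1 gives $(1-r^2)^{-1}\lesssim m\,\theta^*P\theta$.

Take $f(t)=\bar\lambda^{L-t}\theta$ for $0\le t\le L$, and $f(t)=0$ afterwards. From time $L+n$ on, $(G-D)f$ is the Kalman trajectory with target

$$\sum_tT^{L+n-t}f(t)=\lambda^n\|f\|^2\theta .$$

Part 3 of Lemma 1 therefore gives $r^{2n}\|f\|^4\theta^*P\theta\lesssim\|f\|^2$. Letting $L\to\infty$ yields $r^{2n}\theta^*P\theta\lesssim1-r^2$. The two inequalities imply $r^{2n}\lesssim m(1-r^2)^2$. This proves the first claim when $r\ge\frac12$, and the other case is trivial.

Let $\Pi=APA^T+Q$. Lemma 1 shows that $P\succ0$ and $\|\Pi\|\lesssim1$. By controllability, $\Pi\succ0$. The matrix $\Phi=\Pi^{-1/2}A(I-KC)\Pi^{1/2}$ has the same eigenvalues as $F$, and (2) gives

$$\Phi\Phi^T\preceq I-\Pi^{-1/2}Q\Pi^{-1/2}.$$

The subtracted matrix has the same eigenvalues as $Q^{1/2}\Pi^{-1}Q^{1/2}\succeq Q/\|\Pi\|$. At least $n-\nu\ge1$ of them therefore exceed a constant $c\in(0,1)$. It follows that all singular values of $\Phi$ are at most $1$, and the $(\nu+1)$-th largest is at most $\sqrt{1-c}$.

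By Weyl's inequality, the product of the $\nu+1$ largest eigenvalue moduli is at most the product of the $\nu+1$ largest singular values. We may thus take $r_0=(1-c)^{1/(2\nu+2)}$. ∎

## Appendix C: Proof of Lemma 3

For $\psi\in\ell^2(\mathbb C^n)$, let $\mathcal R\psi=\sum_tT^t\psi(t)$. Define the Hilbert norm

$$|\theta|_*=\min\{\|\psi\|:\mathcal R\psi=\theta\}\le|\theta|,$$

and let $\|\cdot\|_*$ be its operator norm. The minimizer is linear in $\theta$, and it is real for real $\theta$. For a scalar function $h$ analytic on the closed unit disc, $\mathcal R(h\psi)=h(T)\mathcal R\psi$. In particular, $T$ and all $B_\alpha(T)$ are contractions in this norm.

*Step 1: bounds on $B(T)$.* Let $z\in\partial\mathcal U$. Every pole satisfies $|z-\lambda|\ge(1-|\lambda|)/2$, and so

$$|1-\bar z\lambda|\le2(1-|\lambda|)+|z-\lambda|\le5|z-\lambda| .$$

The contraction $B_z(T)$ thus has determinant of modulus at least $5^{-n}$. Its inverse has norm at most $5^n$.

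The definition of $|\cdot|_*$ and the Cauchy–Schwarz inequality give, respectively,

$$|(I-\bar zT)^{-1}\theta|_*^2\le\frac{|\theta|^2}{1-|z|^2},\qquad|(I-\bar zT)^{-1}\theta|^2\le\frac{\sum_t|T^t\theta|^2}{1-|z|^2}.$$

Since $(T-zI)^{-1}=B_z(T)^{-1}(I-\bar zT)^{-1}$, these bounds and Lemma 1 yield

$$\|(zI-T)^{-1}\|_*\lesssim\frac1{1-|z|},\qquad|(zI-T)^{-2}\theta|_*\lesssim\frac{\sqrt{m\,\theta^TP\theta}}{1-|z|}.$$

Put $\beta_1=\max_{\mathcal U}(1-|z|)|B(z)|$. A primitive of $B$ varies by at most $2\beta_1$ on each disc $\mathcal U_\lambda$. Subtracting a suitable number on each component of $\mathcal U$, we obtain a primitive $\tilde B$ with $|\tilde B|\le2n\beta_1$. Cauchy's formula gives

$$B(T)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal U}B(z)(zI-T)^{-1}dz=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal U}\tilde B(z)(zI-T)^{-2}dz .$$

As $\oint_{\partial\mathcal U}|dz|/(1-|z|)\le2\pi n$, we conclude that

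$$\|B(T)\|_*\lesssim\max_{\mathcal U}|B|,\qquad|B(T)\theta|_*^2\lesssim m\beta_1^2\,\theta^TP\theta. \tag{12}$$

By Lemma 2, $1-|z|\gtrsim m^{-1/2}$ on $\mathcal U$. Condition (8) therefore implies

$$\|B(T)\|_*\lesssim c_*,\qquad|B(T)\theta|_*^2\lesssim c_*^2\,\theta^TP\theta, \tag{13}$$

with implied constants independent of $c_*$.

The alternative hypothesis also implies (13). Indeed, the first bound in (12) gives $\|T^{N-1}\|_*\lesssim c_*$. For $Q\succ0$, the Kalman trajectory satisfies $|T\theta|_*^2\le|A^T\zeta(0)|^2\lesssim\theta^TP\theta$.

From now on, $c_*$ is small enough that $\|B(T)\|_*\le\frac12$.

*Step 2: an approximate Kalman recursion.* The space $V_{N+1}$ is the orthogonal complement of $zB\ell^2$. To see this, note that the dimensions agree and that $a/(zBq)$ has only negative Fourier modes when $\deg a\le N$.

Given $\theta'\in\mathbb R^n$, split its minimum-norm preimage under $\mathcal R$ as $\psi_1+zB\psi_2$, with $\psi_1\in V_{N+1}^n$. Both $\|\psi_1\|$ and $\|\psi_2\|$ are at most $|\theta'|_*$. The remainder $\theta'-\mathcal R\psi_1=TB(T)\mathcal R\psi_2$ has $*$-norm at most $|\theta'|_*/2$. Start with $\theta'=B(T)\theta$, repeat the splitting on each remainder, and sum. This produces $\psi\in V_{N+1}^n$, linear in $\theta$, with

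$$\mathcal R\psi=B(T)\theta,\qquad\|\psi\|\le2|B(T)\theta|_* .$$

The vector polynomial $a=q(B\theta-\psi)=\sum_{t\le N}a_tz^t$ satisfies $\sum_tT^ta_t=\mathcal Ra=0$. Hence

$$a(z)=\sum_t(z^tI-T^t)a_t=(zI-T)\tilde a(z),\qquad\deg\tilde a<N.$$

In the identity $B\theta-\psi=(zI-T)\tilde a/q$, replace $z$ by $1/z$ and multiply by $B(z)=z^Nq(1/z)/q(z)$. The result is

$$\theta=(I-zT)\eta+f,\qquad\eta=\frac{z^{N-1}\tilde a(1/z)}{q(z)}\in V_N^n,\qquad f=B(z)\psi(1/z)\in V_{N+1}^n .$$

By Parseval's identity, $\|f\|=\|\psi\|$.

*Step 3: the estimator.* Put

$$g=G_0\eta+Df=G\theta+(D-G)f .$$

The second expression shows that $g$ is a trajectory with target $\theta$. The first shows that its entries lie in $V_{N+n}$. Since $g$ is linear in $\theta$, it is realized by weights $W_i$ in (3). Finally, (7), Lemma 1 and (13) give

$$\mathcal E(g)-\theta^TP\theta\lesssim\|f\|^2\lesssim c_*^2\,\theta^TP\theta .$$

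A sufficiently small $c_*$ yields (4). ∎

## Appendix D: Proof of Lemma 4

We use the Brunovský form of a controllable pair [17]. It provides a basis $\{a_{j,t}:1\le j\le n-\nu,\ 0\le t\le\nu_j\}$ of $\mathbb R^n$, with $\sum_j\nu_j=\nu$, such that the $a_{j,0}$ span the range of $Q$ and

$$Aa_{j,t}\equiv a_{j,t+1}\pmod{\operatorname{range}Q},\qquad a_{j,\nu_j+1}\triangleq0 .$$

Define

$$\phi(\lambda)=\sum_j\lambda^{\nu_1+\dots+\nu_{j-1}}\sum_{t=0}^{\nu_j}\lambda^ta_{j,t}.$$

Then $(I-\lambda A)\phi(\lambda)$ lies in the complexified range of $Q$. Modulo that range, $\phi(\lambda)$ has coordinates $(\lambda,\lambda^2,\dots,\lambda^\nu)$.

Let $\nu\ge2$ and put $\phi_l=\phi(\lambda_l)$. By the Vandermonde determinant, the $2p\le\nu$ vectors $\phi_l,\bar\phi_l$ are independent modulo the range of $Q$. By compactness, this holds uniformly for $r\in[\frac12,1]$ and $\omega_l\in I_l$. Consequently $|\phi_l|\gtrsim1$. Moreover, any prescribed values of the $2p$ numbers $\phi_j^T\kappa$ and $\bar\phi_j^T\kappa$ are attained by a complex $\kappa\in\ker Q$ whose norm is at most a constant times the largest of their moduli.

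For vectors $\kappa_l\in\ker Q$ to be chosen, and with $Q^+$ the pseudoinverse, set

$$\zeta_l=Q^+(I-\lambda_lA)\phi_l+\kappa_l,\qquad h_l=(\lambda_l^{-1}A^T-I)\zeta_l-s\phi_l .$$

Then $Q\zeta_l=(I-\lambda_lA)\phi_l$. Thus $\zeta_l^*Q\zeta_l$ is bounded independently of $s$ and $\kappa_l$. Since $\varepsilon<1$, we can fix a constant integer $s$ such that

$$\sqrt\varepsilon\,\big(\zeta_l^*Q\zeta_l+s|\phi_l|^2+1\big)\le s|\phi_l|^2. \tag{14}$$

For $\mu\in\{\lambda_j,\bar\lambda_j\}$, we have $\phi(\mu)^TA^T\kappa_l=\mu^{-1}\phi(\mu)^T\kappa_l$. Therefore

$$\phi(\mu)^Th_l=\big((\lambda_l\mu)^{-1}-1\big)\phi(\mu)^T\kappa_l+O(1),$$

where the last term does not depend on $\kappa_l$. The coefficient has modulus at least $r^{-2}-1\ge1-r$. We can thus choose $|\kappa_l|\lesssim(1-r)^{-1}$ so that

$$\phi_j^Th_l=0,\qquad\phi_j^*h_l=\delta_{jl}\qquad\text{for all }j,l.$$

Define the real matrix

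$$J=sI+\sum_l\big(h_lh_l^*+\bar h_lh_l^T\big).$$

It satisfies

$$J\phi_l=s\phi_l+h_l=(\lambda_l^{-1}A^T-I)\zeta_l,\qquad\phi_l^*J\phi_l=s|\phi_l|^2+1. \tag{15}$$

If $\nu=1$, we use the same definitions with real vectors, impose only $\phi_1^Th_1=1$, and put $J=sI+h_1h_1^T$. Then (14) and (15) hold again.

In both cases, $J-sI$ is a sum of at most $\nu$ real terms $aa^T$ with $|a|\lesssim(1-r)^{-1}$. Each term is produced by $\lceil|a|^2\rceil$ identical sensors of gain at most one. Together with the probes, this gives a network with $C^TC=J$ and $O((1-r)^{-2})$ sensors. For large $c_3$ it belongs to $\mathcal C_m$, with $\bar C=I$.

By (15), the pair $\zeta(t)=\lambda_l^t\zeta_l$, $u(t)=\lambda_l^tC\phi_l$ is a trajectory with target $\theta_l=\zeta_l+J\phi_l$. Its $\mathcal E$-product with a real trajectory $(\zeta',u')$ of target $0$ is

$$\phi_l^T\Big[(I-\lambda_lA^T)\sum_t\lambda_l^t\zeta'(t)+C^T\sum_t\lambda_l^tu'(t)\Big]=0 .$$

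It is therefore the Kalman trajectory, which proves the identity in (9). Its cost is

$$\theta_l^*P\theta_l=\frac{\zeta_l^*Q\zeta_l+s|\phi_l|^2+1}{1-r^2}.$$

The inequality in (9) now follows from (14). ∎

## Appendix E: Proof of Theorem 4

Let the unit vector $\kappa$ span $\ker Q$. By controllability, $\kappa$ and $A^T\kappa$ are linearly independent. Put $\bar a=1+\|A\|$. For $0\le\lambda\le1-m^{-1/4}$, consider the network made of the $n$ coordinate sensors and $m-n$ copies of the row $\kappa^T(A-\lambda I)/\bar a$. It belongs to $\mathcal C_m$.

Take $\theta=A^T\kappa$. Use the response $\bar a\lambda^t/(m-n)$ on every copy, and zero on the coordinate sensors. This gives $\zeta(t)=\lambda^{t+1}\kappa$. Hence, for $m\ge2n$,

$$\theta^TP\theta\le\frac{\bar a^2}{(m-n)(1-\lambda^2)}\lesssim m^{-3/4}.$$

Suppose that a filter of order at most $d$ serves this network. Let $V$ be its space of impulse responses, so that $\dim V\le d$. Let $u$ be the response of $\theta^T\breve x$, and define $\zeta$ by (5). By (4) and (6),

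$$\sum_t\big(\zeta(t)^TQ\zeta(t)+|u(t)|^2\big)\lesssim m^{-3/4}.$$

Let $f\in V$ be the sum of the responses of the copies, divided by $\bar a$. Put $a(t)=\kappa^T\zeta(t)$ and $a(-1)=1$. The part of $\zeta$ orthogonal to $\kappa$ has norm $O(m^{-3/8})$, and so do the responses of the coordinate sensors. By (5), the sequence

$$\big(a(t)-\lambda f(t)\big)\kappa+\big(f(t)-a(t-1)\big)A^T\kappa$$

has norm $O(m^{-3/8})$. The same is then true of both coefficient sequences. Eliminating $a$ gives $\|(1-\lambda z)f-1\|\lesssim m^{-3/8}$. Division by $1-\lambda z$ increases the norm by a factor of at most $m^{1/4}$. Thus the unit vector $e_\lambda=\sqrt{1-\lambda^2}/(1-\lambda z)$ satisfies, for a constant $c$,

$$\operatorname{dist}(e_\lambda,V)\le c\,m^{-1/8}. \tag{16}$$

Write $\lambda=\tanh\tau$ with $0\le\tau\le L=\frac18\ln m$. These values satisfy $1-\lambda\ge m^{-1/4}$. For one of the $2^b$ filters, the closed set of $\tau$ on which (16) holds has measure at least $2^{-b}L$. It contains points $\tau_0,\dots,\tau_d$ at mutual distances at least $h=2^{-b}L/d$. Put $\lambda_j=\tanh\tau_j$.

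The approximants in $V$ of the $d+1$ vectors $e_{\lambda_j}$ are linearly dependent. There are therefore coefficients $\alpha_j$ and an index $l$ with $\max_j|\alpha_j|=|\alpha_l|=1$ and

$$\Big\|\sum_j\alpha_je_{\lambda_j}\Big\|\le c(d+1)m^{-1/8}.$$

Take the inner product with the unit vector $e_{\lambda_l}\prod_{j\ne l}B_{\lambda_j}$. This vector vanishes at $\lambda_j$, and hence is orthogonal to $e_{\lambda_j}$, for every $j\ne l$. A product estimate of the type used by Newman [18] then gives

$$c(d+1)m^{-1/8}\ge\prod_{j\ne l}|\tanh(\tau_l-\tau_j)|\ge\prod_{j\ge1}\tanh^2(jh)\ge e^{-\pi^2/(4h)}.$$

The last step uses $-\int_0^\infty\ln\tanh\tau\,d\tau=\pi^2/8$.

If $d\ge\ln^2m$, there is nothing to prove. Otherwise the last display implies $1/h\gtrsim\ln m$ for large $m$, and so $d=2^{-b}L/h\gtrsim2^{-b}\ln^2m$. ∎

## References

[1] J. Yan, X. Yang, Y. Mo, and K. You, "A distributed implementation of steady-state Kalman filter," arXiv:2101.10689.

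[2] J. L. Speyer, "Computation and transmission requirements for a decentralized linear-quadratic-Gaussian control problem," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[3] A. S. Willsky, M. G. Bello, D. A. Castañon, B. C. Levy, and G. C. Verghese, "Combining and updating of local estimates and regional maps along sets of one-dimensional tracks," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[4] F. Govaers and W. Koch, "An exact solution to track-to-track-fusion at arbitrary communication rates," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 48, 2012.

[5] D. Marelli, T. Sui, and M. Fu, "Distributed Kalman estimation with decoupled local filters," arXiv:2009.05799.

[6] Y. Mo and E. Garone, "Secure dynamic state estimation via local estimators," in *Proc. IEEE Conf. Decision and Control*, 2016.

[7] J. Yan, Y. Mo, and H. Ishii, "A framework for distributed estimation with reduced communication via event-based strategies," arXiv:2204.03364.

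[8] M. Reinhardt, B. Noack, and U. D. Hanebeck, "On optimal distributed Kalman filtering in non-ideal situations," in *Proc. Int. Conf. Information Fusion*, 2012.

[9] W. Koch, F. Govaers, and A. Charlish, "An exact solution to track-to-track fusion using accumulated state densities," in *Proc. Workshop on Sensor Data Fusion*, 2013.

[10] E. Hazan, K. Singh, and C. Zhang, "Learning linear dynamical systems via spectral filtering," in *Advances in Neural Information Processing Systems*, 2017.

[11] P. Rashidinejad, J. Jiao, and S. Russell, "SLIP: Learning to predict in unknown dynamical systems with long-term memory," arXiv:2010.05899.

[12] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[13] P. S. C. Heuberger, P. M. J. Van den Hof, and B. Wahlberg, Eds., *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.

[14] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.

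[15] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[16] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[17] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

[18] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.
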